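# A short convergence proof for an outer approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the outer approximation scheme of Burachik and Lopes for a maximal monotone variational inequality in $\mathbb{R}^n$ with a compact, continuously parametrized family of convex constraints. We give a short elementary proof of their theorem that every accumulation point of the iterates is a solution. The proof assumes that the operator is paramonotone, that its domain contains the feasible set, and that a solution exists. It needs neither recession analysis, nor pseudomonotonicity, nor compactness of the solution set. Separately, we show that the boundedness of the iterates, asserted in the original proof, can fail, and we give two conditions that restore it when the solution set is bounded.

**Mathematical subject classification:** 47H05, 90C34, 47J20.

**Key words:** variational inequality, paramonotone operator, outer approximation, semi-infinite constraints.

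## 1 Introduction

Consider a maximal monotone operator $T:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ and a nonempty closed convex set $\Omega\subset\mathbb{R}^n$. The problem $VIP(T,\Omega)$ asks for $\bar x\in\Omega$ and $\bar u\in T(\bar x)$ satisfying

$$\langle \bar u,x-\bar x\rangle\ge 0\qquad\forall x\in\Omega. \tag{1.1}$$

We write $S^*$ for the set of all such $\bar x$. The feasible set will always be of the form

$$\Omega=\{x\in\mathbb{R}^n \mid g(x,y)\le 0\ \ \forall y\in Y\}, \tag{1.2}$$

where the data satisfy:

- $(G_1)$ $Y\subset\mathbb{R}^p$ is compact;
- $(G_2)$ $g(\cdot,y)$ is convex for each $y\in Y$;
- $(G_3)$ $g:\mathbb{R}^n\times Y\to\mathbb{R}$ is continuous.

Outer approximation methods solve a problem with finitely many of these constraints, add a constraint that is most violated or nearly so, and repeat. They go back to cutting plane methods such as Kelley's [10] and to the algorithm of Blankenship and Falk [2]. Burachik and Lopes [3] carried the latter over to (1.1); a related study in Banach spaces is [4]. The main result of [3], Theorem 3.5, says that all accumulation points of the iterates lie in $S^*$, under hypotheses $(H_0)$ and $(H_1)$ recalled in Section 2.2.

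The proof in [3] has two parts. The first treats bounded sequences, using pseudomonotonicity and a proposition of Iusem [8]. The second sets out to prove boundedness by recession analysis. The first part can be run on any convergent subsequence, and this is the shortest earlier route to the theorem that we know. A different standard route, Minty's argument [11], is available when the sum of $T$ and the normal cone of $\Omega$ is maximal monotone (see [5, Lemma 2.6]). That assumption is not made in [3].

Our purpose is to prove the theorem more simply, and under fewer hypotheses. We join an accumulation point $x^*$ to a solution $\bar x$ and show that the vector $\bar u$ of (1.1) belongs to $T(z)$ at every point $z$ of the open segment. Since the graph of $T$ is closed, $\bar u$ also serves as a certificate for $x^*$. Thus no limit has to be extracted from the operator values at the iterates, which was the role of pseudomonotonicity.

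Several ingredients are borrowed. Testing along a segment is Minty's device. Using paramonotonicity to pass a certificate from one point to another is standard [8], and [1, Theorem 5.3] shows that two points already known to be solutions have the same certificates. Our feasibility lemma is a compressed form of the classical argument of [2, 10]; a version based on uniform continuity is in [7, Lemma 2]. What we add is the combination in Proposition 2.2, which we have not seen stated.

Section 2 contains the definitions and that proposition. Section 3 describes the scheme and completes the proof. Section 4, on which the proof does not depend, discusses boundedness of the iterates.

## 2 Theoretical preliminaries

### 2.1 Maximal monotone operators

The domain of $T$ is $D(T)=\{x\mid T(x)\neq\emptyset\}$. Monotonicity means that $\langle v-u,z-x\rangle\ge0$ whenever $u\in T(x)$ and $v\in T(z)$. Maximality means that no pair can be added to the graph without violating this inequality. The inequality survives passage to the limit, so the graph of a maximal monotone operator is closed.

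**Definition 2.1.** A monotone operator $T$ is *paramonotone in* $\Omega$ if, for $x,z\in\Omega$, $u\in T(x)$ and $v\in T(z)$, the equality $\langle v-u,z-x\rangle=0$ forces $u\in T(z)$ and $v\in T(x)$. When $\Omega=\mathbb{R}^n$ we simply say *paramonotone*.

### 2.2 Assumptions

The hypotheses of [3, Theorem 3.5] are:

- $(H_0)$ $\Omega\subset D(T)$, and $S^*$ is nonempty and compact;
- $(H_1)$ $T$ is paramonotone and pseudomonotone (in the sense of [3, Definition 2.4]), and $D(T)$ is closed and convex.

We keep only the following part of them:

- $(H)$ $\Omega\subset D(T)$, $S^*\ne\emptyset$, and $T$ is paramonotone in $\Omega$.

**Proposition 2.2.** *Assume $(H)$. If $x^*\in\Omega$ satisfies*

$$\langle v,z-x^*\rangle\ge0\qquad\forall z\in\Omega,\ \forall v\in T(z), \tag{2.1}$$

*then $x^*\in S^*$.*

**Proof.** Take $\bar x,\bar u$ as in (1.1). For $0<t<1$ put $z=\bar x+t(x^*-\bar x)\in\Omega$ and pick $v\in T(z)$. By (1.1), monotonicity and (2.1), in this order,

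$$0\le\langle\bar u,z-\bar x\rangle\le\langle v,z-\bar x\rangle=-\frac{t}{1-t}\,\langle v,z-x^*\rangle\le0 .$$

All these terms therefore vanish. Hence $\langle \bar u,x^*-\bar x\rangle=0$ and $\langle v-\bar u,z-\bar x\rangle=0$, and paramonotonicity gives $\bar u\in T(z)$. Letting $t\to1$, we get $\bar u\in T(x^*)$ because the graph is closed. Finally, $\langle\bar u,x-x^*\rangle=\langle\bar u,x-\bar x\rangle\ge0$ for all $x\in\Omega$. $\square$

## 3 Outer approximation algorithm

Fix tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\to0$. To a finite set $Y^k\subset Y$ we associate the closed convex set

$$\Omega^k=\{x\mid g(x,y)\le0\ \ \forall y\in Y^k\}\supset\Omega .$$

**Outer Approximation Scheme (OAS)**

**Step 0.** Choose a nonempty finite set $Y^1\subset Y$ and put $k=1$.

**Step 1.** Find $x^k\in\Omega^k$ and $u^k\in T(x^k)$ with

$$\langle u^k,x-x^k\rangle\ge0\qquad\forall x\in\Omega^k. \tag{3.1}$$

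**Step 2.** Find $y^{k+1}\in Y$ with

$$g(x^k,y)\le g(x^k,y^{k+1})+\varepsilon_k\qquad\forall y\in Y. \tag{3.2}$$

**Step 3.** Stop if $g(x^k,y^{k+1})\le-\varepsilon_k$. Otherwise put $Y^{k+1}=Y^k\cup\{y^{k+1}\}$, increase $k$ by one, and go to Step 1.

**Remark 3.1.** In [3], $Y^1$ must contain an index $y$ for which $g(\cdot,y)$ is level-bounded (has bounded sublevel sets), if such an index exists. We allow any $Y^1$, so every run of the original scheme is covered. As in [3], the results concern sequences that the scheme generates; solvability of Step 1 is presupposed. If the scheme stops, then $x^k\in\Omega$ by (3.2), and so $x^k\in S^*$ by (3.1). From now on $\{x^k\}$ is an infinite sequence generated by (OAS).

**Lemma 3.2.** *Every accumulation point $x^*$ of $\{x^k\}$ lies in $\Omega$.*

**Proof.** The sets $\Omega^k$ are closed and decreasing, so $x^*$ lies in all of them. In particular $g(x^*,y^{k+1})\le0$ for all $k$, and (3.2) gives, for every $y\in Y$,

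$$g(x^k,y)\le g(x^k,y^{k+1})-g(x^*,y^{k+1})+\varepsilon_k .$$

Along a subsequence converging to $x^*$, the right-hand side tends to $0$, because $g$ is uniformly continuous on the compact set $\{x\mid\|x-x^*\|\le1\}\times Y$. Hence $g(x^*,y)\le0$. $\square$

**Theorem 3.3.** *Assume $(H)$; this holds in particular under $(H_0)$ and $(H_1)$. Then every accumulation point $x^*$ of $\{x^k\}$ solves $VIP(T,\Omega)$.*

**Proof.** For $z\in\Omega\subset\Omega^k$ and $v\in T(z)$, monotonicity and (3.1) give

$$\langle v,z-x^k\rangle\ge\langle u^k,z-x^k\rangle\ge0. \tag{3.3}$$

Passing to the limit along a subsequence yields (2.1). Since $x^*\in\Omega$ by Lemma 3.2, Proposition 2.2 applies. $\square$

This completes the proof of [3, Theorem 3.5].

## 4 Boundedness of the iterates

The statement of [3, Theorem 3.5] does not say that $\{x^k\}$ is bounded, but its proof does. That additional assertion is false, so it cannot be included in Theorem 3.3. Other difficulties with adaptive discretization on unbounded sets are discussed in [9].

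**Example 4.1.** Let $n=2$ and $T\equiv0$, which satisfies $(H_1)$. Take $Y=\{0,2,3\}\cup\{1/m\mid m=1,2,\dots\}$ and, for $x=(a,b)$, define

$$g(x,0)=0,\qquad g(x,2)=|a|-1,\qquad g(x,3)=|b|-1,$$

$$g(x,1/m)=m^2\max\{0,\ 2ma-b-m^2+1\}.$$

On any bounded subset of $\mathbb{R}^2$, the function $g(\cdot,1/m)$ vanishes for all large $m$. Since $0$ is the only non-isolated point of $Y$, conditions $(G_1)$–$(G_3)$ hold. We have $0\in\Omega\subset[-1,1]^2$ and $S^*=\Omega$, so $(H_0)$ holds. Each set $\{x\mid g(x,y)\le0\}$ is unbounded, so no $g(\cdot,y)$ is level-bounded, and $Y^1=\{0\}$ is admissible in [3].

Put $\varepsilon_k=0$, $x^k=(k,k^2)$, $u^k=0$ and $y^{k+1}=1/k$. Then

$$g(x^k,1/m)=m^2\max\{0,\ 1-(m-k)^2\},$$

which equals $k^2$ for $m=k$ and $0$ otherwise. Thus $x^k$ satisfies the constraints indexed by $Y^k=\{0\}\cup\{1/m\mid m<k\}$, and it solves Step 1. Since $g(x^k,2)=k-1$ and $g(x^k,3)=k^2-1$, the index $1/k$ solves Step 2, and the stopping test fails. This is therefore a run of the scheme, and $\|x^k\|\to\infty$.

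The gap in [3] occurs after its formula (3.16). There, a bound on $\liminf_{\|x\|\to\infty}g(x,y)/\|x\|$ is used as a bound on the lower limit along the particular sequence $\{x^k\}$. In our example the former is $0$ for $y=3$, while the latter is $1$.

Proposition 2.2 also yields correct boundedness criteria. Part (a) below uses the familiar reduction to finitely many constraints by compactness.

**Proposition 4.2.** *Assume $(H)$ and that $S^*$ is bounded.*

(a) *There is a finite set $F\subset Y$ such that $\{x^k\}$ is bounded whenever $Y^1\supset F$.*

(b) *If the functions $g(\cdot,y)$, $y\in Y$, have a common Lipschitz constant $L$ on $\mathbb{R}^n$, then $\{x^k\}$ is bounded for every $Y^1$. This covers affine constraints.*

*In both cases $\operatorname{dist}(x^k,S^*)\to0$.*

**Proof.** Let $M$ be the closed convex set of all $x^*\in\mathbb{R}^n$ satisfying (2.1). By (3.3), $M$ contains every $x^k$, and the same computation shows that it contains $S^*$. So $M\cap\Omega=S^*$ by Proposition 2.2. Fix $\bar x\in S^*$.

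(a) Choose $R$ so that $S^*$ lies in the open ball of radius $R$ about $\bar x$, and let $\Sigma$ be its boundary sphere. The compact set $M\cap\Sigma$ misses $\Omega$. It is therefore covered by the open sets $\{x\mid g(x,y)>0\}$ with $y$ in some finite $F\subset Y$. If $Y^1\supset F$, the convex set $M\cap\Omega^k$ contains $\bar x$ and $x^k$ and misses $\Sigma$. Hence $\|x^k-\bar x\|<R$.

(b) Suppose that, along a subsequence, $r_k=\|x^k-\bar x\|\to\infty$ and $d^k=(x^k-\bar x)/r_k\to d$, where $\|d\|=1$. Fix $t\ge0$. Once $r_k\ge t$, convexity gives $\bar x+td^k\in M\cap\Omega^k$. So the whole ray $\{\bar x+td\mid t\ge0\}$ lies in $M$ and in every $\Omega^k$. In particular $g(\bar x+r_kd,y^{k+1})\le0$, and (3.2) yields

$$g(x^k,y)\le Lr_k\|d^k-d\|+\varepsilon_k\qquad\forall y\in Y.$$

By convexity and $g(\bar x,y)\le0$, for $r_k\ge t$ we have

$$g(\bar x+td^k,y)\le\frac{t}{r_k}\,g(x^k,y)\le t\Big(L\|d^k-d\|+\frac{\varepsilon_k}{r_k}\Big)\to0 .$$

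The ray thus lies in $M\cap\Omega=S^*$, which contradicts the boundedness of $S^*$. If each $g(\cdot,y)$ is affine, its gradient is continuous in $y$ by $(G_3)$, hence bounded on $Y$, and a common constant $L$ exists.

The last assertion follows from boundedness and Theorem 3.3. $\square$

## 5 Concluding remarks

The proof of Theorem 3.3 uses two standard facts: a continuous function on a compact set is uniformly continuous, and a maximal monotone operator has closed graph. Compared with [3], it dispenses with the recession analysis, the case distinction on level-boundedness, the subsequence of constraint indices and the pseudomonotonicity argument.

Proposition 2.2 makes no reference to the scheme. Under $(H)$ it applies to any method whose accumulation points are feasible and satisfy (2.1). It may therefore be useful for variants that drop constraints, such as those in [6], although feasibility would need a separate proof there.
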